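\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\area}{\mathrm{AREA}}
\newcommand{\vol}{\mathrm{VOL}}
\newcommand{\eps}{\varepsilon}

\title{Linear-time approximation schemes for the\\ Square Min-Sum Bin Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Square Min-Sum Bin Packing Problem (SMSBPP), $n$ axis-parallel squares are packed into a sequence of unit square bins, and each square pays the index of its bin. Saraiva and Schouery gave an $O(n\log n)$-time algorithm with ratio about $2.3178+\delta$, and a PTAS in which the exponent of~$n$ grows with $1/\eps$. We improve on both with a deterministic $(1+\eps)$-approximation that runs in time $O(n\log(1/\eps))+2^{O(\eps^{-2}\log^3(1/\eps))}$, counting arithmetic operations at unit cost. This is linear for every fixed~$\eps$. We show that, under the Exponential Time Hypothesis, the dependence on~$\eps$ cannot be reduced to $2^{o(1/\eps)}$. Finally, for weighted hypercubes in any fixed dimension~$d$, we give a $(1+\eps)$-approximation that runs in time $O(n\log(1/\eps))+f(d,\eps)$ in the same model, for some function~$f$.
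\end{abstract}

\section{Introduction}\label{sec:intro}

The Bin Packing Problem asks for a packing of a list of items into as few identical bins as possible. This objective treats all bins alike. When the bins are processed one after another, as with sheets on a cutting machine or trips of a vehicle, it also matters how long each item waits. The Min-Sum Bin Packing Problem (MSBPP) models this by numbering the bins and charging each item the index of its bin. In the weighted version, due to \citet{EL07}, the charge is multiplied by a weight that expresses the priority of the item.

\citet{SS26} introduced the Square Min-Sum Bin Packing Problem (SMSBPP), in which items and bins are squares, and gave two algorithms for it. The first takes time $O(n\log n)$ and has ratio $\sqrt{205}-12+\delta\approx2.3178+\delta$, for any fixed $\delta>0$. The second is a PTAS. It enumerates the packings of a rounded instance whose number of sizes may be exponential in $1/\eps$, so its running time is a polynomial of very high degree.

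We show that the ratio of the second algorithm can be reached within the running time of the first. For every fixed $\eps>0$, our algorithm finds a $(1+\eps)$-approximate solution with $O(n)$ arithmetic operations. The part of the running time that is exponential in $1/\eps$ is additive and only singly exponential. In particular, SMSBPP has an efficient PTAS (EPTAS), that is, one in which the exponent of the input size does not depend on~$\eps$.

Section~\ref{sec:prev} reviews related results and the techniques we borrow. Section~\ref{sec:def} fixes the notation and proves that, under the Exponential Time Hypothesis (ETH), no approximation scheme for SMSBPP takes time $2^{o(1/\eps)}$ times a polynomial in the input size. Section~\ref{sec:squares} gives the scheme for SMSBPP, with running time $O(n\log(1/\eps))+2^{O(\eps^{-2}\log^3(1/\eps))}$ (Theorem~\ref{thm:squares}). Section~\ref{sec:weighted} gives a scheme for weighted hypercubes in any fixed dimension~$d$, with running time $O(n\log(1/\eps))+f(d,\eps)$ for a much larger function~$f$ (Theorem~\ref{thm:weighted}). Section~\ref{sec:concl} lists the questions that remain.

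\section{Previous work}\label{sec:prev}

In one dimension, \citet{EL07} give a PTAS for the weighted problem, and \citet{EJL18} give a simpler one for unit weights. \citet{Sag23} shows that repeatedly filling a bin with the largest possible weight is a $1.7$-approximation. In higher dimensions, the only approximation results we know of are the two algorithms of \citet{SS26}. We know of no earlier EPTAS for any of these problems, and of no PTAS for weighted squares or for cubes.

For the classic objective, \citet{BCKS06} give an asymptotic PTAS for hypercubes. \citet{Leu90} prove that deciding whether a set of squares fits in one bin is strongly NP-hard, which already excludes an FPTAS for SMSBPP unless $\mathrm{P}=\mathrm{NP}$. For packing the largest weight into one bin, \citet{HW19} give an EPTAS for squares, \citet{JKLS22} give a PTAS for hypercubes, and \citet{BDW24} reduce its running time to $n(\log n)^{O_{d,\eps}(1)}$.

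Several of our tools come from these works. Opening extra bins at multiples of $1/\eps$, packing small items in increasing order against an area bound, and putting small items in the place of a large one are all used by \citet{SS26}, who build on \citet{EJL18}. Our rounding of sizes is a variant of the groupings of \citet{FL81} and \citet{KK82}. Section~\ref{sec:weighted} uses the structure theorem of \citet{JKLS22} as a black box. As in \citet{HW19} and \citet{BDW24}, it makes constantly many guesses with polylogarithmically many options each.

The main new ingredient is in Section~\ref{sec:squares}. The earlier PTAS needs a gap between the sizes of small and large items, and finding this gap makes the threshold exponentially small. We classify the \emph{bins} by their number of items, and need no gap. Bins with more than roughly $\eps^{-2}$ items are repacked greedily. The items that overflow are moved to the other bins by a chain of evictions whose total cost we bound by a geometric series.

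\section{Definitions and preliminaries}\label{sec:def}

An instance~$I$ is a list of $n\ge2$ hypercubes of dimension~$d$, called items. Item~$i$ has a rational size (side length) $s_i\in(0,1]$ and a rational weight $w_i>0$. A packing~$P$ places the items in bins $B_1,B_2,\dots$, each a copy of $[0,1]^d$, with sides parallel to the axes and pairwise disjoint interiors. Its cost is $V(P)=\sum_j j\,w(B_j)$, where $w(\cdot)$ is total weight, and $\opt(I)$ is the least cost of a packing. SMSBPP is the case $d=2$ with unit weights. We write $\vol(Y)$ for the total volume of a set~$Y$ of items, and $\area(Y)$ when $d=2$. Items with the same size and weight are of the same \emph{type}.

Running times refer to a RAM in which comparisons and arithmetic operations, including rounding to an integer, take unit time. Logarithms are in base~$2$, and the constants hidden by $O(\cdot)$ depend only on~$d$. We assume that $1/\eps\ge4$ is a power of two, and we set $q=1/\eps^2$. It suffices to prove ratios of the form $1+O(\eps)$, since $\eps$ can be divided by a constant beforehand.

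We first show that an exponential dependence on $1/\eps$ is to be expected. Here $\|I\|$ is the encoding length of~$I$.

\begin{lemma}\label{lem:eth}
Unless ETH fails, no approximation scheme for SMSBPP has running time $2^{o(1/\eps)}\|I\|^{O(1)}$ on a Turing machine.
\end{lemma}
\begin{proof}
In the Partition problem we are given positive integers $a_1,\dots,a_p$ with sum~$A$, and ask whether some subset has sum $A/2$. \citet{JLL16} show that, under ETH, it cannot be decided in time $2^{o(p)}$ times a polynomial in the encoding length. Scale the bin to have side $D=2A(p+1)+A/2$. Create one big square of size $D-3A$, one square of size $2A+a_i$ for each~$i$, and $p+1$ \emph{fillers} of size~$2A$. The sizes of the squares other than the big one add up to $2D-2A$. We claim that these $n=2p+2$ squares fit in one bin if and only if a partition exists.

Given a partition, complete each of its two parts to $p$ squares with fillers. This uses $p$ fillers, at least one in each part, and the sizes in each part add up to $D-2A$. Put the big square in the bottom left corner and the last filler in the top right corner. Line up one part along the top side and the other along the right side, each with a filler next to the corner filler. That filler of the top part lies above the whole right part. The other squares of the top part lie to the left of the line $x=D-4A$, and hence to the left of the right part. So the packing is feasible.

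Conversely, take a packing in one bin. After reflections, the gaps to the left of and below the big square are at most $3A/2$. Each other square then lies in the strip of width~$3A$ along the top side, or in the one along the right side. Assign each to a strip that contains it, obtaining sets~$H$ (top) and~$R$ (right). Two squares do not fit across the width of a strip, so the sizes in each set add up to at most~$D$, and both sets are nonempty. Let $u$ be the rightmost square of~$H$ and $v$ the topmost square of~$R$. By symmetry, assume that a vertical line separates them. If $u$ were to the right of~$v$, the two would fit across the right strip. So $u$ is to the left of~$v$, and the sizes in~$H$ add up to at most $D-2A$. The sizes in~$R$ therefore add up to exactly~$D$. Reducing modulo~$2A$ shows that the numbers~$a_i$ represented in~$R$ add up to $A/2$.

Thus $\opt(I)=n$ if there is a partition, and $\opt(I)\ge n+1$ otherwise. Running a scheme with $\eps=1/(n+1)$ tells the two cases apart.
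\end{proof}

We will use three simple observations. The first, also used by \citet{SS26}, follows by restricting an optimal packing to each subset.

\begin{obs}\label{obs:subsets}
If $I_0,I_1,\dots$ are disjoint subsets of~$I$, then $\sum_t\opt(I_t)\le\opt(I)$.
\end{obs}

\begin{obs}\label{obs:count}
Suppose that all weights are~$1$.
\begin{enumerate}
\item[(i)] A packing of $p$ items with at most $c$ items per bin costs at least $p^2/(2c)$.
\item[(ii)] Take a packing of cost~$V$, delete its empty bins, and append $\lambda$ new items, one per bin. The resulting cost is at most $(\sqrt V+\lambda)^2$.
\end{enumerate}
\end{obs}
\begin{proof}
For (i), the $r$-th item in the order of the bins costs at least $r/c$. For (ii), there are at most $\sqrt{2V}$ nonempty bins, so each new item costs at most $\sqrt{2V}+\lambda$.
\end{proof}

\begin{obs}\label{obs:test}
Given $N\ge2$ axis-parallel boxes, in time $2^{O(N\log N)}$ we can pack them in one bin or decide that this is impossible.
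\end{obs}
\begin{proof}
If a packing exists, then by compactness there is one that minimizes the sum of all coordinates of the lower corners. In it, each box starts, along each axis, at~$0$ or where another box ends. We try all of the at most $N^{dN}$ choices, discard the cyclic ones, compute the coordinates, and test them.
\end{proof}

The next lemma is a form of the theorem of \citet{MM68}. We include the proof because we need the algorithm.

\begin{lemma}[Meir and Moser, 1968]\label{lem:mm}
Let $b_1,\dots,b_d>0$ and let $\mu$ be a positive integer. Let $Z$ be a set of items of size at most~$\sigma$ whose volume, not counting one largest item, is at most $\mu\prod_ib_i$. Then $Z$ can be packed in $\mu$ boxes with sides $b_1+\sigma,\dots,b_d+\sigma$. This takes linear time if $Z$ is sorted by size.
\end{lemma}
\begin{proof}
List the items in non-increasing order of size. Given a measure on the items and a threshold~$A$, cut the list greedily into maximal runs in which the items other than the first have total measure at most~$A$. For every run~$t$ except the last, let $Z_t$ consist of its items other than the first, together with the first item of run $t+1$. The sets $Z_t$ are disjoint, avoid the first item of the list, and have measure greater than~$A$.

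With volume as the measure and $A=\prod_ib_i$, we get at most $\mu$ runs. So we may assume $\mu=1$, and we use induction on~$d$. The case $d=1$ is immediate. For $d\ge2$, use the measure $s^{d-1}$ and $A=b_1\cdots b_{d-1}$. By induction, run~$t$ fits in a layer whose height~$h_t$ is the size of its first item. Since $\vol(Z_t)>Ah_{t+1}$, we have $\sum_{t\ge2}h_t\le b_d$. Also $h_1\le\sigma$, so the layers fit in the box.
\end{proof}

Taking $b_i=\sigma=1/2$ shows that any set of volume at most $2^{-d}$ fits in one bin. For $d=2$, taking $b_i=1-\sigma$ shows that a set~$Z$ fits in one bin whenever
\begin{equation}\label{eq:fits}
\area(Z)+2\max_{i\in Z}s_i\le1.
\end{equation}

Both of our algorithms begin by reducing the number of types. Sizes are only increased, so a packing of the rounded instance gives a packing of the original one at the same cost.

\begin{lemma}\label{lem:round}
Suppose that the items of~$I$ are given in classes of equal weight. In each class, rank the items $1,2,\dots$ in non-increasing order of size. In time $O(n\log(1/\eps))$ we can increase the sizes, preserving this order, so that the items of a class with ranks in $[2^i,2^{i+1})$ have at most $2q$ distinct sizes for every~$i$, and the optimum grows by a factor of at most $1+3\eps$.
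\end{lemma}
\begin{proof}
In each class, divide the ranks in $[2^i,2^{i+1})$ into groups of $\max\{1,2^i/(2q)\}$ consecutive ranks, and give each item the largest size in its group. The ranges $[2^i,2^{i+1})$ can be split off, from the last to the first, by linear-time selection \citep{BFPRT73} in total time $O(n)$. Then $O(\log q)$ rounds of selection produce the groups. The item of rank~$r$ receives the original size of an item of rank at least $r-\lfloor r/(q+1)\rfloor$.

Take an optimal packing of~$I$, followed by empty bins, and call the space occupied by an item its \emph{slot}. For each~$j$, insert a copy of~$B_j$, with the same slots, right after the original bin $j/\eps$. The index of~$B_j$ becomes at most $(1+\eps)j$, and that of its copy is at most $2j/\eps$.

In each class, choose a residue modulo~$q$ such that the items whose ranks have this residue account for at most $1/q$ of the cost of the class. List the slots of the class by rank, following each slot with the chosen residue by its copy. Every $q$ consecutive ranks contribute $q+1$ entries, so the $r$-th entry has rank at most $r-\lfloor r/(q+1)\rfloor$. Hence it can hold the rounded item of rank~$r$. The resulting packing costs at most $(1+\eps)\opt(I)+\frac{2}{\eps q}\opt(I)=(1+3\eps)\opt(I)$.
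\end{proof}

\section{A linear-time $(1+\eps)$-approximation}\label{sec:squares}

In this section $d=2$ and all weights are~$1$. Let $k$ be the smallest power of two with $k\ge\eps^{-1}\log(1/\eps)$. Then $k\ge8$ and $(\log k)/k=O(\eps)$.

The algorithm first applies Lemma~\ref{lem:round}. If $n\ge k^4$, let $S$ be the set of items whose rounded size is at most $1/k^2$; otherwise, let $S=\emptyset$. We call the items of~$S$ \emph{small} and the other items \emph{large}. Let $\ell$ be the number of large items. We increase the size of the $\lfloor\ell/k^3\rfloor$ largest items to~$1$, call the resulting instance~$I'$, and write $\opt=\opt(I')$.

In either case of the definition of~$S$, a bin holds at most $k^4$ large items. By Observation~\ref{obs:count}(i),
\begin{equation}\label{eq:ell}
\ell\le k^2\sqrt{2\,\opt},
\end{equation}
and the same bound holds with the optimum from before the last rounding. Removing the enlarged items from an optimal packing and appending them as in Observation~\ref{obs:count}(ii) shows that this rounding costs a factor of $1+O(1/k)$. Hence
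\begin{equation}\label{eq:rounded}
\opt\le(1+O(\eps))\opt(I).
\end{equation}
The ranks in $(\ell/k^3,\ell]$ meet $O(\log k)$ of the ranges in Lemma~\ref{lem:round}. So the number~$T$ of distinct sizes of large items is $O(q\log k)$, and
\begin{equation}\label{eq:T}
T\log k=O(k^2).
\end{equation}
The whole instance~$I'$ has $O(q\log n)$ distinct sizes.

We use the following heuristic, which we call \emph{Next Fit by Area} (NFA). It lists the items in non-decreasing order of size, with ties broken in a fixed way. Each successive bin receives the longest prefix of the remaining items that satisfies~\eqref{eq:fits}. If the next item alone violates~\eqref{eq:fits}, all further bins stay empty. We say that NFA \emph{packs} a set if it places all of its items.

A packing of~$I'$ is \emph{regular} if it starts with the bins in which NFA packs some set $F\supseteq S$, and every later bin has at most $2k^2$ items. We first prove that some regular packing is nearly optimal, and then show how to search for one.

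\subsection{Bounds}

The \emph{level} of an item~$i$ is the largest $h\in\{0,\dots,\log k\}$ with $s_i\le2^{-h}$, and its \emph{width} is $\omega_i=2^{-h}$. Thus $1/k\le\omega_i\le2s_i+1/k$. Let $\omega(X)$ be the total width of a set~$X$. The next lemma says that adding items to a packing of cost~$V$ costs about $\sqrt V$ per unit of width.

\begin{lemma}\label{lem:insert}
Let $R$ be a packing with at most $k^2$ items per bin, and let $X$ be a set of further items. There is a packing $R'$ of all these items, with at most $2k^2$ items per bin, such that
\[
V(R')\le V(R)+2\bigl(\omega(X)+\log k\bigr)\bigl(k+6\sqrt{V(R')}\bigr).
\]
\end{lemma}
\begin{proof}
We regard $R$ as followed by empty bins, and keep a set of \emph{pending} items, initially~$X$. While this set is nonempty, let $h$ be the highest level in it. Call a packed item a \emph{host} if its level is at most $h-3$. Take the first bin that has a host or has fewer than $4^{h-2}$ items, and do one of the following.
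\begin{enumerate}
\item[(a)] If the bin has no host, add one pending item of level~$h$ to it. This is possible: if $h\le2$, the bin is empty, and otherwise all its items and the new one have size at most $2^{-(h-2)}$, so they can be repacked in a grid with $4^{h-2}$ cells.
\item[(b)] If the bin has a host, of level~$h'$, remove the host and make it pending. Its size exceeds $2^{-h'-1}$, so its place contains a grid of $4^{h-h'-1}$ cells of side $2^{-h}$. Put pending items of level~$h$ in these cells, one per cell, until the cells or these items run out.
\end{enumerate}
Each step reduces the number of pending items of level~$h$ and creates pending items only of lower levels. So $h$ never increases and the process ends, with a packing~$R'$. An item placed by the process never becomes a host afterwards.

A bin has at most $k^2$ items just after the last step~(a) applied to it, or at the start if there is no such step. The items it receives later occupy disjoint cells of side at least $1/k$. Hence it ends with at most $2k^2$ items.

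Let $\Omega$ be the total width of all placed items. It equals $\omega(X)$ plus the total width of the removed hosts. A step~(b) that fills all its cells places width $4^{h-h'-1}2^{-h}=2^{h-h'-2}2^{-h'}$, which is at least twice the width of the host. Any other step~(b) exhausts its level $h\ge3$, so there are at most $\log k$ such steps, and each removes width at most~$1$. Therefore $\Omega\le\omega(X)+\Omega/2+\log k$, that is, $\Omega\le2(\omega(X)+\log k)$.

No step reduces the number of items in a bin, so the cost of the current packing never exceeds $V(R')$. If an item~$i$ of level~$h$ is placed in bin~$j$, each earlier bin has at least $4^{h-2}$ items. So $4^{h-2}(j-1)^2/2\le V(R')$, and
\[
j\le1+6\cdot2^{-h}\sqrt{V(R')}\le\omega_i\bigl(k+6\sqrt{V(R')}\bigr).
\]
Summing over all placed items proves the lemma.
\end{proof}

We now repack the crowded bins of an optimal solution with NFA. The items left over may be many, but their total width is small.

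\begin{lemma}\label{lem:regular}
The instance $I'$ has a regular packing of cost at most $(1+O(\eps))\opt$.
\end{lemma}
\begin{proof}
If $n\le k^2$, then $S=\emptyset$ and every packing is regular, with $F=\emptyset$. So assume $n>k^2$, and let $\Lambda=\sqrt{\opt}/k$. Since $\opt\ge n$, we have $\Lambda\ge1$, and $\Lambda\ge k$ if $S\ne\emptyset$.

Take an optimal packing. Its bins are in non-increasing order of their number of items. Let $J$ be the number of bins with more than $k^2$ items, and let $n'$ be the number of items in the other bins. We have $\opt\ge k^2J^2/2$ and, by Observation~\ref{obs:count}(i), $\opt\ge n'^2/(2k^2)$. Thus
\[
J\le2\Lambda\qquad\text{and}\qquad n'\le2k^2\Lambda.
\]
Let $F_0$ consist of~$S$ and the items of the first $J$ bins, and let $G^*$ be the cost of these items in the optimal packing. Let $R$ be the packing formed by the bins after the $J$-th, without their small items and renumbered from~$1$. It has $n_R\le n'$ items, and
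\begin{equation}\label{eq:split}
\opt=G^*+Jn_R+V(R).
\end{equation}

If $S=\emptyset$, let $K=J$; then $\area(F_0)\le K$. Otherwise, let $K=\lceil(J+2\Lambda/k^2)/(1-3/k^2)\rceil$. Then
\begin{equation}\label{eq:areaF}
\area(F_0)\le J+n'/k^4\le K(1-3/k^2),
\end{equation}
and $K-J\le1+O(\Lambda/k^2)$. In both cases $K-J=O(\Lambda/k)$ and $K=O(\Lambda)$. If $K=0$, the optimal packing is already regular, so assume $K\ge1$.

Run NFA on $F_0$ for $K$ bins. Let $F$ be the set of placed items, let $X=F_0\setminus F$, and let $g_t$ be the number of items in bin~$t$. Define
\[
G=\sum_{t=1}^Ktg_t+K|X|\qquad\text{and}\qquad E=\sum_{t=1}^Kt\,(\sqrt{g_t}+3).
\]

\emph{The cost of NFA.} Let $U_t$ and $U^*_t$ be the numbers of items of $F_0$ outside the first $t$ bins of NFA and of the optimal packing, respectively. Then $G=\sum_{t=0}^{K-1}U_t$, $G^*=\sum_{t\ge0}U_t^*$, and $U_0=U_0^*$.

Suppose that $1\le t\le K$ and $U_t>0$, and let $x_t$ be the size of the first item that NFA leaves out of its first $t$ bins. This item was refused by bin~$t$, so that bin holds area greater than $1-2x_t-x_t^2\ge1-3x_t$. In particular $g_tx_t^2>1-3x_t$, that is, $(1/x_t)(1/x_t-3)<g_t$. Hence
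\begin{equation}\label{eq:x}
1/x_t\le\sqrt{g_t}+3.
\end{equation}
Since $x_1\le\dots\le x_t$, the first $t$ bins of NFA hold area greater than $t(1-3x_t)$. They hold the smallest items of~$F_0$, and every other item of~$F_0$ has area at least~$x_t^2$. So a subset of $F_0$ with area at most~$t$ has at most $3t/x_t$ more items than these bins do. This gives $U_t\le U^*_t+3t/x_t$.

Summing over~$t$ and using~\eqref{eq:x}, we get $G\le G^*+3E$. By the Cauchy--Schwarz inequality, $E\le K\sqrt G+3K^2$. Since $G^*\le\opt$ and $K=O(\sqrt{\opt}/k)$, these two inequalities imply $G=O(\opt)$, and then
\begin{equation}\label{eq:G}
E=O(K\sqrt{\opt})\qquad\text{and}\qquad G\le G^*+O(\opt/k).
\end{equation}

\emph{The items left over.} We claim that $S\subseteq F$ and $\omega(X)=O(\Lambda)$. Assume $X\ne\emptyset$, and let $x=x_K$ be the smallest size in~$X$. We have
\[
0<\area(X)<\area(F_0)-K(1-3x)\le3Kx.
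\]
If $S\neq\emptyset$, this and~\eqref{eq:areaF} give $x>1/k^2$, so $S\subseteq F$. We also get $\sum_{i\in X}s_i\le\area(X)/x\le3K$ and $|X|\le3K/x$. By~\eqref{eq:x}, $1/x\le\sqrt{g_t}+3$ for every $t\le K$, so $E\ge K^2/(2x)$. Thus $|X|\le6E/K=O(\sqrt{\opt})$, and
\[
\omega(X)\le2\sum_{i\in X}s_i+|X|/k=O(\Lambda).
\]

\emph{The regular packing.} Apply Lemma~\ref{lem:insert} to $R$ and~$X$, obtaining~$R'$. Here $\omega(X)+\log k=O(\Lambda\log k)=O(\eps\sqrt{\opt})$ and $k\le\sqrt{\opt}$. As $V(R)\le\opt$, the lemma gives first $V(R')=O(\opt)$ and then $V(R')\le V(R)+O(\eps\,\opt)$.

Place $R'$ after the $K$ bins of NFA, and delete the empty bins. The set $F$ is a prefix of~$F_0$, so NFA packs it in the same way when run on $F$ alone, and the result is regular. By~\eqref{eq:split} and~\eqref{eq:G}, its cost is at most
\[
G+Kn_R+V(R')\le\opt+(K-J)n_R+O(\eps\,\opt).
\]
Finally, $(K-J)n_R=O(k\Lambda^2)=O(\opt/k)$.
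\end{proof}

\subsection{Analysis of the algorithm}

We describe a set of large items by a vector $z\in\mathbb{Z}_{\ge0}^T$ that counts its items of each size, and write $|z|$ for the sum of the entries. Let $\nu$ be the vector of all large items. A \emph{configuration} is a vector~$c$ with $1\le|c|\le2k^2$ whose items fit in one bin. Let $D(z)$ be the least cost of a packing of~$z$ in which every bin is a configuration. Every item pays~$1$ for the first bin, so $D(0)=0$ and
\begin{equation}\label{eq:dp}
D(z)=|z|+\min\{D(z-c):c\le z\text{ is a configuration}\}\qquad(z\ne0).
\end{equation}

To keep the number of vectors independent of~$n$, we handle large items in bundles of $b=\max\{1,\lfloor\ell/k^9\rfloor\}$ equal items. Consider vectors $y,z\in\mathbb{Z}_{\ge0}^T$ with $b(y+z)\le\nu$, such that NFA packs the set formed by $S$ and~$by$. The \emph{candidate} $P(y,z)$ consists of three parts, in this order:
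\begin{enumerate}
\item the NFA packing of $S$ and~$by$;
\item a packing of~$z$ of cost $D(z)$ obtained from~\eqref{eq:dp}, with each bin repeated $b$ times in a row;
\item the remaining items, one per bin.
\end{enumerate}

\begin{lemma}\label{lem:candidate}
Some candidate has cost at most $(1+O(\eps))\opt$.
\end{lemma}
\begin{proof}
Let $P$ be the packing of Lemma~\ref{lem:regular}, and let $F$ be the set that it packs with NFA. If $b=1$, let $y$ and $z$ describe the large items inside and outside~$F$, respectively. Then $V(P(y,z))\le V(P)$. Now assume $b>1$.

Remove fewer than $b$ large items of each size from~$F$, so that its remaining large items have a vector of the form~$by$. Condition~\eqref{eq:fits} is inherited by subsets. By induction on~$t$, the first $t$ bins of NFA on the reduced set therefore contain all remaining items that were in its first $t$ bins on~$F$. So no item moves to a later bin, and no more bins are used.

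Next, for $p=1,\dots,2k^2$, consider the $m_p$ bins of~$P$ that come after the NFA bins and have exactly $p$ items. By Carath\'eodory's theorem for cones, the sum of their configurations is a nonnegative combination of at most $T$ of these configurations. Counting items shows that the coefficients add up to~$m_p$. Round each coefficient down to a multiple of~$b$, and use each of these configurations that many times. This replaces the $m_p$ bins by at most $m_p$ bins with $p$ items each, and removes at most $Tbp$ items.

Sort the new bins in non-increasing order of their number of items, keeping equal configurations together. The cost is still at most $V(P)$. These bins are obtained from a packing of some vector~$z$ into configurations by repeating each bin $b$ times. Such a repetition turns a cost~$V$ into $b^2V-|z|b(b-1)/2$, which is increasing in~$V$. Hence the first two parts of $P(y,z)$ cost at most $V(P)$.

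The third part has at most $(4k^4+1)Tb$ items. By~\eqref{eq:T} and~\eqref{eq:ell}, this number is $O(\ell/k^3)=O(\sqrt{\opt}/k)$. Observation~\ref{obs:count}(ii) now gives $V(P(y,z))\le V(P)+O(\opt/k)$.
\end{proof}

\begin{algorithm}[ht]
\caption{$(1+O(\eps))$-approximation for SMSBPP}\label{alg:squares}
\begin{algorithmic}
\Require List $I$ of $n$ squares, $\eps>0$
\State Step 1: Compute the rounded instance $I'$, the set $S$, the vector $\nu$, and the number $b$.
\State Step 2: Find all configurations, each with a packing, using Observation~\ref{obs:test}.
\State Step 3: Compute $D(z)$ by~\eqref{eq:dp} for all $z$ with $bz\le\nu$.
\State Step 4: Compute the cost of every candidate, without building it.
\State Step 5: Build the cheapest candidate and restore the original sizes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:squares}
For every $\eps\in(0,1/2]$, a $(1+\eps)$-approximate solution of SMSBPP can be computed deterministically in time
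\[
O(n\log(1/\eps))+2^{O(\eps^{-2}\log^3(1/\eps))},
\]
counting arithmetic operations at unit cost.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:candidate} and~\eqref{eq:rounded}, Algorithm~\ref{alg:squares} has ratio $1+O(\eps)$. It remains to bound its running time.

Step~1 takes time $O(n\log(1/\eps))$ and leaves the items sorted by rounded size. Step~2 tests at most $(T+1)^{2k^2}$ vectors, so it takes time $2^{O(k^2\log k)}$. As $\ell/b\le2k^9$, the number of vectors~$z$ with $bz\le\nu$ is at most $(2k^9+1)^T$, which is $2^{O(k^2)}$ by~\eqref{eq:T}. So Step~3 also takes time $2^{O(k^2\log k)}$, and there are $2^{O(k^2)}$ candidates.

In Step~4, NFA can be simulated with $O(1)$ operations per distinct size~$s$. Indeed, if the current bin holds area~$\alpha$, it accepts $\max\{0,\lfloor(1-\alpha-2s)/s^2\rfloor\}$ more items of size~$s$, and each new bin accepts the number given by $\alpha=0$. The cost of these items is thus given by an arithmetic series. The cost of the other two parts follows from $D(z)$ and the numbers of bins and items in the parts. Hence Step~4 takes time $M\log n$ with $M=2^{O(k^2)}$, and $M\log n\le M^2+\log^2n$.

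Step~5 takes time $O(n)$, by Lemma~\ref{lem:mm}. Since $k^2\log k=O(\eps^{-2}\log^3(1/\eps))$, the theorem follows.
\end{proof}

\section{An EPTAS for weighted hypercubes}\label{sec:weighted}

We now allow arbitrary weights and any fixed dimension $d\ge1$. The approach of Section~\ref{sec:squares} no longer applies, because a crowded bin may contain a heavy item that almost fills it. We instead split the instance into $O(\log n)$ parts. We show that each part has a good packing described by a constant number of parameters, with polylogarithmically many options for each.

We assume that $n$ exceeds a suitable function of $d$ and~$\eps$. Smaller instances are solved exactly by trying all assignments of items to bins and using Observation~\ref{obs:test}.

Let $w_{\max}$ be the largest weight. Round every weight up to a multiple of $\eps w_{\max}/n^2$. An optimal packing uses at most $n$ bins, so this adds at most $\eps w_{\max}\le\eps\,\opt(I)$ to the optimum. After scaling, the weights are positive integers not exceeding~$n^3$. Round them up again, keeping only their $1+\log(1/\eps)$ leading bits, which costs a factor of at most $1+\eps$. There are now $O(\eps^{-1}\log n)$ distinct weights. The leading bits can be found with a table of size $O(n)$, so the items are divided into classes of equal weight in time $O(n)$.

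Finally, apply Lemma~\ref{lem:round}. From now on $I$ denotes the resulting instance, which has $O(\eps^{-3}\log^2n)$ types. Sizes and weights have only increased, and the optimum has grown by a factor of $1+O(\eps)$. So it suffices to approximate this instance.

\subsection{Plans}

Let $Q=dq$. A number is \emph{short} if it equals $z2^e$ for integers $z$ and $e$ with $1\le z\le2Q$. To round $y>0$ down or up to a short number, choose $e$ with $Q\le y/2^e<2Q$ and round $y/2^e$ to an integer. This changes $y$ by at most $y/Q$, and it takes integers to integers.

From here on, a \emph{box} has a \emph{bound}~$\sigma$ and short parameters $\beta_1,\dots,\beta_d\in[n^{-d},n]$. The bound is the size of an item or a power of two in $[1/n,1]$. A box accepts only items of size at most~$\sigma$, and it is of one of two kinds.
\begin{itemize}
\item A \emph{grid box} has integer parameters and sides $\beta_i\sigma$. Every item has \emph{load}~$1$ in it.
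\item A \emph{volume box} has sides $(\beta_i+1)\sigma$. An item of size~$s$ has load $(s/\sigma)^d$ in it.
\end{itemize}
A \emph{block} is a nonempty list of boxes that fit together in one bin, along with a short integer~$\mu$. It stands for $\mu$ consecutive bins, each with these boxes. The $\mu$ copies of one box form a \emph{container}, of capacity $\mu\prod_i\beta_i$.

A \emph{plan} is a sequence of blocks. The \emph{price} of a container is the index, in the plan, of the last bin of its block. An \emph{assignment} sends each item of a given set to a container that accepts it, so that the total load in each container is at most its capacity. The \emph{value} of the assignment is the sum over the items of weight times price.

Two boxes that fill a whole bin will be useful. A \emph{single bin} is the grid box with $\sigma=1$ and all $\beta_i=1$; it takes any one item. A \emph{loose bin} is the volume box with $\sigma=1/2$ and all $\beta_i=1$. A block of $\mu$ loose bins takes any items of size at most $1/2$ with total volume at most $\mu2^{-d}$.

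Once a plan is known, the items can be packed with the rounding method of \citet{ST93}, applied to types.

\begin{lemma}\label{lem:assign}
Given a plan and the number of items of each type in a set~$Y$, we can do the following in time polynomial in the numbers of types and containers. We either report, correctly, that $Y$ has no assignment to the plan, or find a number~$v$, at most the value of every assignment, and a description of a packing of~$Y$ into the bins of the plan with cost at most~$v$. Building the packing takes $O(|Y|)$ additional time, given the positions of the boxes and the items listed by type.
\end{lemma}
\begin{proof}
Number the types $\theta=1,2,\dots$ in non-increasing order of size. Consider the linear relaxation of the problem of finding an assignment of least value, where $x_{\kappa\theta}\ge0$ is the number of items of type~$\theta$ in container~$\kappa$. Each variable appears in one constraint for its type and one for its container. Linear programs with at most two nonzero entries per column can be solved in strongly polynomial time \citep{DKNOV24}. If this one is infeasible, there is no assignment. Otherwise, let $x$ be an optimal solution and $v$ its value, and let $X_{\kappa\theta}=\sum_{\theta'\le\theta}x_{\kappa\theta'}$.

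Build a network in which each type is a source, with supply equal to its number of items. Each container~$\kappa$ is a path through nodes $(\kappa,1),(\kappa,2),\dots$ to a common sink. The arc leaving $(\kappa,\theta)$ has capacity $\lceil X_{\kappa\theta}\rceil$ and cost~$0$. If $\kappa$ accepts type~$\theta$, there is an uncapacitated arc from $\theta$ to $(\kappa,\theta)$ whose cost is the weight of~$\theta$ times the price of~$\kappa$. Then $x$ defines a feasible flow of cost~$v$. So there is an integral flow of cost at most~$v$, and it can be found in strongly polynomial time \citep{Tar85}. Distribute the items according to this flow.

A container of grid boxes has integer capacity, so it receives no more items than it has cells. For a container~$\kappa$ of volume boxes, set aside one item of the first type that it receives. For every~$\theta$, the number of its other items of types up to~$\theta$ is at most $\max\{0,\lceil X_{\kappa\theta}\rceil-1\}\le X_{\kappa\theta}$. Volumes are non-increasing in~$\theta$, so summation by parts bounds the volume of these items by the volume that $x$ sends to~$\kappa$. This is at most $\mu\prod_i(\beta_i\sigma)$. Lemma~\ref{lem:mm}, with $b_i=\beta_i\sigma$, then packs all items of~$\kappa$, including the one set aside. Every item lies in a bin whose index is at most the price of its container.
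\end{proof}

\subsection{One bin and many bins}

We next convert parts of a packing into blocks. For one bin we use Theorem~7 of \citet{JKLS22}, which gives the following for $d\ge2$ and $\eta>0$. If a weighted set~$Y$ fits in one bin, then a subset of weight at least $(1-\eta)w(Y)$ can be distributed among non-overlapping cuboids in the bin, whose number is bounded by a function of $d$ and~$\eta$. The sides $a_1,\dots,a_d$ of each cuboid are positive integer multiples of an upper bound~$\hat s$ on the sizes in its set~$Z$ of items, and
\[
|Z|\le\prod_i(a_i/\hat s)\qquad\text{or}\qquad\vol(Z)\le\Bigl(1-\sum_i\hat s/a_i\Bigr)\prod_ia_i.
\]
Here each of the constantly many items that their theorem packs separately counts as a cuboid of the first kind.

\begin{lemma}\label{lem:one}
Let $Y\subseteq I$ fit in one bin. There is a set $Y'\subseteq Y$ with $w(Y')\le2\eps^2w(Y)$ such that $Y\setminus Y'$ has an assignment to a block with $\mu=1$, whose number of boxes is bounded by a function of $d$ and~$\eps$. The set $Y'$ has an assignment to one single bin and a block of $2^d$ loose bins.
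\end{lemma}
\begin{proof}
The last statement holds for every subset of~$Y$, since $\vol(Y)\le1$ and at most one item of~$Y$ has size greater than $1/2$.

We first discard weight at most $\eps^2w(Y)$ and distribute the rest among boundedly many non-overlapping cuboids with the following property. If $Z\ne\emptyset$ is the set of items of a cuboid and $\sigma$ is the largest size in~$Z$, then all $a_i\ge\sigma$, and
\begin{equation}\label{eq:cuboid}
|Z|\le\prod_i\lfloor a_i/\sigma\rfloor\qquad\text{or}\qquad\vol(Z)+\sigma^d\le\prod_i(a_i-\sigma).
\end{equation}
For $d\ge2$, this follows from the cited theorem with $\eta=\eps^2$, because $\sigma\le\hat s$ and
\[
\prod_i(1-u_i)\ge1-\sum_iu_i+u_1u_2\ge1-\sum_iu_i+\prod_iu_i\qquad\text{for }u_i=\sigma/a_i\in[0,1].
\]
For $d=1$ and $|Y|\le2q$, give each item its own interval. For $d=1$ and $|Y|>2q$, discard the two lightest of the $2q$ largest items, and give each of the other $2q-2$ its own interval. This leaves an interval of length at least $\vol(Z)+2\sigma$ for the set~$Z$ of remaining items.

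We now shrink each cuboid to a box with bound~$\sigma$, discarding weight at most $\eps^2w(Z)$. If the first inequality of~\eqref{eq:cuboid} holds, let $\beta_i$ be $\min\{n,\lfloor a_i/\sigma\rfloor\}$ rounded down to a short number. The resulting grid box has at least $(1-1/Q)^d|Z|\ge(1-\eps^2)|Z|$ cells, and we keep as many of the heaviest items as it holds.

Otherwise, $a_i<n\sigma$ for all~$i$, and the second inequality holds. It gives $\prod_i(a_i/\sigma-1)\ge2$, so each factor is at least $2n^{1-d}$. Let $\beta_i$ be $a_i/\sigma-1$ rounded down to a short number. Then $\beta_i\in[n^{-d},n]$, and the resulting volume box takes volume
\[
\sigma^d\prod_i\beta_i\ge(1-1/q)(\vol(Z)+\sigma^d).
\]
Rank the items of~$Z$ in non-increasing order of size, and discard the residue class of ranks modulo~$q$ with the least weight. Each discarded item is at least as large as the next $q-1$ items, and at most $q-1$ items have no discarded item before them. So the discarded volume is at least $(\vol(Z)-(q-1)\sigma^d)/q$. The remaining volume is at most $(1-1/q)(\vol(Z)+\sigma^d)$, as required.
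\end{proof}

For many bins we can afford a few extra ones, and no item needs to be discarded. The proof follows the construction of \citet{BCKS06}.

\begin{lemma}\label{lem:many}
If $Y\subseteq I$ fits in $m\ge1$ bins, then $Y$ has an assignment to a plan with at most $(1+O(\eps))m+O(1)$ bins, whose number of containers is bounded by a function of $d$ and~$\eps$.
\end{lemma}
\begin{proof}
Fix a packing in $m$ bins. For some $\delta\in\{\eps^2,\eps^4,\dots,\eps^{2/\eps}\}$, the items with size in $(\eps^2\delta,\delta]$ have volume at most $\eps m$. In this proof, call them medium, call the larger items large, and call the others small.

There are at most $m\delta^{-d}$ large items. Divide them, in non-increasing order of size, into groups of $\lceil\eps m\rceil$ items, the last possibly smaller. There are at most $\delta^{-d}/\eps$ groups. Put the first group in new single bins. Give each other large item a grid box with one cell, whose bound is the largest size in its group. These boxes fit in the places of distinct items of the previous group.

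Divide each of the $m$ bins into cubes of side $\eps\delta$. Call a cube \emph{free} if it does not meet the interior of a large item of the original packing. The cubes meeting a large item of size~$s$ have total volume at most $(1+2\eps)^ds^d$. So the volume of the free cubes is at least the volume of the small items minus $O(\eps m)$.

Make each free cube a volume box with $\sigma=\eps^2\delta$ and all $\beta_i=1/\eps-1$, and fill these boxes greedily with small items. If some small item remains, then every free cube is filled to a fraction of at least $(1-\eps)^d-\eps^d\ge1-(d+1)\eps$. Hence the remaining small items and the medium items have volume $O(\eps m)$. Assign them to a container of $O(\eps m)+1$ loose bins.

The boxes in the $m$ original bins have sides at least $\eps\delta$, and there are at most $\delta^{-d}/\eps+1$ different ones. So the number of different multisets of boxes in a bin is bounded by a function of $d$ and~$\eps$. Omit the bins without boxes, gather the bins with the same multiset into a block, and round the number of bins of every block up to a short number.
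\end{proof}

\subsection{Splitting the instance}

A bounded number of containers is enough for a set of items if its volume is bounded in terms of a delay~$u$ that we are willing to add to the cost of each item.

\begin{lemma}\label{lem:plan}
There are constants $\gamma=\gamma(d)$ and $C=C(d,\eps)$ with the following property. Let $u\ge0$ and $c\ge1$ be integers with $u\le c\le2^{1/\eps}\max\{1,u\}$, and let $Y\subseteq I$ have $\vol(Y)\le c$. Then there is a plan with at most $C$ containers and at most $\gamma c$ bins to which $Y$ has an assignment of value at most
\[
(1+O(\eps))\opt(Y)+O(u)\,w(Y).
\]
\end{lemma}
\begin{proof}
Take an optimal packing $B_1,\dots,B_m$ of~$Y$, without empty bins. At most one bin holds volume $2^{-d-1}$ or less, since two such bins could be merged into the earlier one by Lemma~\ref{lem:mm}. So $m\le2^{d+1}c+1$.

Divide the bins into consecutive \emph{phases}, completing the last phase with empty bins. If $u>0$, the initial phase consists of the first $u$ bins. After that, if the phases so far cover $e$ bins, the next phase has one bin if $e<q$, and $\lfloor\eps e\rfloor$ bins otherwise. A phase of the latter kind, which we call \emph{long}, has at least $1/\eps$ bins and multiplies $e$ by at least $1+\eps/2$. As $m=O(2^{1/\eps}\max\{1,u\})$, there are $O(q)$ phases.

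Replace the initial phase and the long phases by the plans of Lemma~\ref{lem:many}. The initial phase becomes $O(u)$ bins, and each long phase grows by a factor of at most $1+O(\eps)$. Replace each other phase, consisting of a bin~$B_j$, by the block of Lemma~\ref{lem:one}. Its discarded items go to $2^d+1$ \emph{extra} bins. We insert these after the phase that contains bin $j/\eps$, or at the end if there is no such phase, keeping the extra bins in increasing order of~$j$. The plan has $O(u+m)=O(c)$ bins, and its number of containers is bounded by a function of $d$ and~$\eps$.

An item of the initial phase has price $O(u)$. Consider an item of~$B_j$ with $j>u$. Its phase ends at an original index $e\le(1+\eps)j$, and it is preceded by at most $(2^d+1)\eps e$ extra bins. So, if the item is not discarded, its price is at most $O(u)+(1+O(\eps))j$.

If the item is discarded, its extra bins are preceded only by phases that end at an original index of at most $(1+\eps)j/\eps$, and by $O(j)$ other extra bins. Its price is then $O(u+j/\eps)$. The discarded items of~$B_j$ weigh at most $2\eps^2w(B_j)$, so they contribute $O(u+\eps j)\,w(B_j)$ to the value. Summing over all bins proves the lemma.
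\end{proof}

We split the instance by the ratio of weight to volume, an idea familiar from the minimization of weighted completion times \citep{SW00}. Order the items by non-increasing $w_i/s_i^d$, keeping items of the same type together. Let $\tau_i$ be the total volume of the items up to and including item~$i$. For $a\in\{1,\dots,1/\eps\}$ and $t\ge0$, define
\[
c_t=2^{a+t/\eps},\qquad u_0=0,\qquad u_{t+1}=c_t,\qquad I_t=\{i:u_t<\tau_i\le c_t\}.
\]
Then $Y=I_t$, $u=u_t$, and $c=c_t$ satisfy the hypotheses of Lemma~\ref{lem:plan}. Since $\tau_i\le n$, only the first $O(\log n)$ sets $I_t$ can be nonempty.

\begin{lemma}\label{lem:shift}
For some choice of~$a$, we have $\sum_tu_tw(I_t)\le2\eps\,\opt(I)$.
\end{lemma}
\begin{proof}
List the items of an optimal packing bin by bin. The volume up to and including an item of~$B_j$ is at most~$j$. By the rule of \citet{Smi56}, our order minimizes the weighted sum of these prefix volumes. Hence $\sum_iw_i\tau_i\le\opt(I)$.

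Fix an item~$i$. As $a$ varies, the nonzero values $u_t$ with $i\in I_t$ are distinct powers of two smaller than~$\tau_i$, so they add up to less than $2\tau_i$. The average of $\sum_tu_tw(I_t)$ over the $1/\eps$ choices of~$a$ is therefore at most $2\eps\sum_iw_i\tau_i$.
\end{proof}

\subsection{The EPTAS algorithm}

Algorithm~\ref{alg:weighted} combines the steps above.

\begin{algorithm}[ht]
\caption{$(1+O(\eps))$-approximation for weighted hypercubes}\label{alg:weighted}
\begin{algorithmic}
\Require List $I$ of $n$ weighted $d$-dimensional hypercubes, $\eps>0$
\State Step 1: Round the weights and sizes as at the start of Section~\ref{sec:weighted}.
\State Step 2: Choose the value of $a$ that minimizes $\sum_tu_tw(I_t)$.
\State Step 3: For each nonempty $I_t$, apply Lemma~\ref{lem:assign} to every plan with at most $C$ containers and at most $\gamma c_t$ bins, and keep a plan with the least~$v$.
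\State Step 4: Build these packings, concatenate them in increasing order of~$t$, and restore the original sizes.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:weighted}
There is a function~$f$ with the following property. For every fixed $d\ge1$ and every $\eps\in(0,1/2]$, a $(1+\eps)$-approximate min-sum packing of $n$ weighted $d$-dimensional hypercubes can be computed deterministically in time $O(n\log(1/\eps))+f(d,\eps)$, counting arithmetic operations at unit cost.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:assign} and~\ref{lem:plan}, the packing found for $I_t$ costs at most $(1+O(\eps))\opt(I_t)+O(u_t)w(I_t)$. In Step~4, it is preceded by at most $\gamma\sum_{t'<t}c_{t'}\le2\gamma u_t$ bins. By Observation~\ref{obs:subsets} and Lemma~\ref{lem:shift}, the total cost is at most
\[
(1+O(\eps))\sum_t\opt(I_t)+O(1)\sum_tu_tw(I_t)\le(1+O(\eps))\opt(I).
\]

Step~1 takes time $O(n\log(1/\eps))$, and Step~4 takes time $O(n)$. Steps~2 and~3 work only with the number of items of each type. A box has $O(\eps^{-3}\log^2n)$ options for its bound and $O(Q\log n)$ options for each parameter. For nonempty $I_t$ we have $c_t\le2^{1/\eps}n\le n^2$, so a block has $O(Q\log n)$ options for~$\mu$. Whether the boxes of a block fit in a bin is tested with Observation~\ref{obs:test}.

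Steps~2 and~3 therefore take time at most $(\log n)^{C'}$, where $C'$ depends only on $d$ and~$\eps$. This is at most~$n$ once $n$ exceeds a function of $d$ and~$\eps$. The smaller instances are solved exactly in time $f(d,\eps)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that, for every fixed $\eps>0$, SMSBPP can be approximated within $1+\eps$ with a linear number of arithmetic operations, and that the same holds for weighted hypercubes in every fixed dimension. The additive terms in the running times are large, so the results are mainly of theoretical interest.

Two questions remain about the dependence on~$\eps$. For SMSBPP, our exponent is $O(\eps^{-2}\log^3(1/\eps))$, while Lemma~\ref{lem:eth} only excludes $o(1/\eps)$ under ETH. With weights, the function~$f$ inherits the number of cuboids in the theorem of \citet{JKLS22}, and we have not shown that it can be made singly exponential in a polynomial of $1/\eps$.

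\end{document}
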